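# Utility Regret and the Elbow Curve: Tight Bounds for Hierarchical Online Preference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering users is a standard way to speed up preference learning. We determine how much it helps when a learner recommends from adversarial menus, observes each user's utility-maximizing choice, and is charged the utility that its recommendation forgoes. The answer is an area under the *elbow curve*, the clustering cost as a function of the number $K$ of clusters.

First, take Lipschitz utilities and any known population. The optimal worst-case regret of a user over $T$ rounds, averaged over the population, is the sum of the $K$-median costs at $K=1,2,4,\dots,2^T$. This holds up to universal constant factors and an additive term of the order of the population's standard deviation.

Second, take $N\ge2$ users with linear utilities in $\mathbb R^d$, menus of diameter at most one, $T$ rounds per user, and no offline data. Over all populations whose $K$-means costs lie below a given curve, the minimax regret is of order

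$$\int_0^{\varepsilon_0}\Big(N\,\Psi_m\big(\log_2\mathcal K(\varepsilon)\big)+\sqrt{Nm\,\mathcal K(\varepsilon)}\Big)d\varepsilon,\qquad \Psi_m(n)=\min\Big\{n,\sqrt{n\log(1+m/n)}\Big\}.$$

Here $m=\min\{T,d\}$, $\varepsilon_0$ bounds the root-mean-square norm of the preferences, and $\mathcal K(\varepsilon)$ is the number of clusters at which the curve falls to $\varepsilon^2$. The bounds match within universal constants for every curve. The upper bounds also tolerate suboptimal choices, at an additive cost. The algorithms attaining them are not computationally efficient.

## 1 Introduction

A route planner suggests an option and then sees which option the traveler takes. Each traveler supplies little data, but travelers resemble one another. Zhou et al. (2024a) exploit this in Expert with Clustering (EWC), which clusters preference vectors learned offline and runs Hedge over the $K$ centroids. Their regret bound is $2N\sqrt{T\log K}+NT\,l_{\rm centroids}$, where $l_{\rm centroids}$ is controlled by the $K$-means cost.

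This bound ties regret to clustering quality, but it leaves open how much a clustered population is worth. It uses one value of $K$, grows linearly in $T$, does not charge for learning the centroids, and has no matching lower bound.

We answer this question with regret measured in utility. Zhou et al. count wrong recommendations. Under adversarial contexts that count can be linear in $T$ even inside an arbitrarily small cluster, because thresholds have no finite mistake bound (Littlestone, 1988). Utility regret weights each wrong recommendation by its cost to the user. We show that it is governed by the whole clustering cost curve, and we attain the optimal rate by using all resolutions of the hierarchy at once.

### 1.1 Related Works

**Learning one user from choices.** With one user and linear utilities, our problem is online inverse linear optimization. For preferences in the unit ball, Bärmann et al. (2017) obtained regret $O(\sqrt T)$ and Gollapudi et al. (2021) obtained $O(d\log T)$. Dewasurendra (2026) and Cai et al. (2026) obtained $O(d)$. Sakaue (2026a) proved $O(\sqrt d)$, matching the lower bound of Sakaue et al. (2025). Gupta et al. (2026) treat efficiency, and Sakaue (2026b) treats suboptimal choices. Applied to each user separately, the best of these bounds give $O(N\sqrt m)$.

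**Multiscale methods.** Two of these works are the closest to ours. Dewasurendra combines tolerant tests at all scales and bounds the regret for a general utility class by an integral of log covering numbers. Section 3.2 adapts those tests. Sakaue (2026a) replaces the tests by operators on polynomial features. The features and the comparison operator of Section 3.3 are his, without truncation, as is the use of antisymmetry to choose a recommendation. Our new steps are the information bounds for clustered populations and the matching lower bounds.

**Online learning with clusters.** Gentile et al. (2014) cluster linear bandits under separation and stochastic assumptions. Herbster et al. (2020) treat adversarial tasks that share a few predictors, with regret growing as the square root of the horizon. Assos et al. (2026) give conditional computational lower bounds for a related problem. Zhou et al. (2024b) extend EWC to users who are influenced by the recommendation.

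**Entropy methods.** Our algorithm is a relaxation in the sense of Rakhlin et al. (2012). It pays for regret with information, as in Russo and Van Roy (2016). One of our potentials integrates the kernel entropy of Bach (2023) over the bandwidth. The area in Theorem 4.1 is an averaged form of the $\gamma_1$ functional of Talagrand (2014).

### 1.2 Contributions

1. For Lipschitz utilities, we characterize the optimal regret of **every** known population, up to constants and an additive standard deviation (Theorem 4.1). In particular, if any learner has low regret, the population must cluster well.
2. For linear utilities and unknown clusters, we find the minimax regret for **every** $K$-means cost curve and all $N\ge2$, $T$ and $d$, with no logarithmic gap (Theorem 4.2). If the mean squared norm is at most one, a single learner adapts to the curve at an additive cost of $O(\sqrt N\log(2Nm))$.
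3. For linear utilities, a known mixture population, exact choices and menus that depend only on the history, we give a horizon-free bound for Hedge run over the whole population (Corollary 4.5).

## 2 Problem Formulation

There are $N$ users with unknown parameters $\Theta=(\theta_1,\dots,\theta_N)$ in a separable metric space $(\mathcal M,\rho)$. In each round, the environment names a user $i$ and shows a finite menu of functions $u_a:\mathcal M\to\mathbb R$. Option $a$ has utility $u_a(\theta_i)$. The learner draws a recommendation from a distribution $p$ and then observes the user's choice $y$. The regret is

$$\mathrm{Reg}=\sum_{\text{rounds}}\ \sum_a p_a\Big(\max_b u_b(\theta_i)-u_a(\theta_i)\Big).$$

Each user appears at most $T$ times, and the learner knows $N$ and $T$. The order of users, the menus and the choices may depend on $\Theta$ and on the past. A choice may also depend on the current recommendation.

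The *slack* of a choice is $\max_b u_b(\theta_i)-u_y(\theta_i)$, and $\Delta$ is the total slack. Choices are *exact* if $\Delta=0$. Ties may be broken arbitrarily.

We consider two kinds of menus.

- **Lipschitz menus:** every difference $u_a-u_b$ is 1-Lipschitz.
- **Linear menus:** $\mathcal M=\mathbb R^d$ and $u_a(\theta)=\langle\theta,x_a\rangle$, with $\|x_a-x_b\|\le1$. We then view $\Theta$ as an $N\times d$ matrix.

Logarithms are natural unless marked. The symbols $\lesssim$ and $\asymp$ hide universal constants, and $C$ denotes a universal constant. We write $Z_\pm=\max\{\pm Z,0\}$.

## 3 Expert with Multiscale Clustering

### 3.1 General Framework

Let $\mathcal C$ be a set of possible values of $\Theta$. An *encoding* assigns a state $\omega_\sigma(\Theta)$ to each $\Theta\in\mathcal C$ and each scale $\sigma>0$. A state is either a probability distribution or a density operator. An *observable* $B$ is, respectively, a bounded function or a bounded self-adjoint operator. Its mean in state $\omega$ is $\langle B\rangle_\omega$. We write KL for relative entropy in both cases.

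For a distribution $\Pi$ on $\mathcal C$, let $\omega_\sigma(\Pi)=\mathbb E_\Pi\,\omega_\sigma(\Theta)$ and

$$Q(\Pi)=\int_0^\infty \mathbb E_\Pi\,\mathrm{KL}\big(\omega_\sigma(\Theta)\,\|\,\omega_\sigma(\Pi)\big)\,d\sigma .$$

The encoding has *errors* $\eta_i(\Theta)\ge0$ if, for every user $i$ and every menu, there are observables $B^\sigma_{ab}=-B^\sigma_{ba}$ of norm at most one such that, for all $\Theta\in\mathcal C$,

$$8\int_0^\infty\big\langle\log(1+B^\sigma_{ab}/2)\big\rangle_{\omega_\sigma(\Theta)}d\sigma\ \ge\ \varphi_{ab}(\Theta):=Z_+-6Z_--\eta_i(\Theta).\tag{1}$$

Here $Z=u_a(\theta_i)-u_b(\theta_i)$, and the integral must converge absolutely.

For $\Gamma:\mathcal C\to\mathbb R$, put $V(\Gamma)=\sup_\Pi\{\mathbb E_\Pi\Gamma+8Q(\Pi)\}$, where $\Pi$ ranges over finitely supported distributions.

> **Algorithm 1: Expert with Multiscale Clustering**
>
> **Require:** an encoding and a function $F:\mathcal C\to\mathbb R$. Initialize $\Gamma\leftarrow-8F$. In each round:
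> 1. Receive the user and the menu.
> 2. Choose $p$ such that $V(\Gamma+\sum_ap_a\varphi_{ya})\le0$ for every option $y$.
> 3. Recommend an option drawn from $p$, and observe $y$.
> 4. Update $\Gamma\leftarrow\Gamma+\sum_ap_a\varphi_{ya}$.

**Lemma 3.1.** *Suppose $Q(\Pi)\le\mathbb E_\Pi F$ for every finitely supported $\Pi$. Then step 2 is always possible, and for every $\Theta\in\mathcal C$,*

$$\mathrm{Reg}\le 8F(\Theta)+T\sum_i\eta_i(\Theta)+6\Delta .$$

**Proof.** Let $\bar\Pi=\sum_j\lambda_j\Pi_j$ be a finite mixture with $Q(\bar\Pi)<\infty$, and let the $y_j$ be options. We first show that

$$\sum_{j,k}\lambda_j\lambda_k\,\mathbb E_{\Pi_j}\varphi_{y_jy_k}\le 8\Big(Q(\bar\Pi)-\sum_j\lambda_jQ(\Pi_j)\Big).\tag{2}$$

By the chain rule, the bracket equals $\int\sum_j\lambda_j\mathrm{KL}(\omega_\sigma(\Pi_j)\|\omega_\sigma(\bar\Pi))\,d\sigma$. Measuring an observable does not increase relative entropy (Ohya and Petz, 1993). For $\|B\|\le1$, the classical variational inequality therefore gives

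$$\mathrm{KL}(\omega\|\omega')\ge\langle\log(1+B/2)\rangle_\omega-\log\langle1+B/2\rangle_{\omega'}\ge\langle\log(1+B/2)\rangle_\omega-\tfrac12\langle B\rangle_{\omega'}.$$

Apply this with $B=B^\sigma_{y_jy_k}$ and average with weights $\lambda_j\lambda_k$. The last terms cancel by antisymmetry. Integrating and using (1) proves (2).

Initially $V(\Gamma)\le0$. Suppose this holds at the start of a round but no $p$ works. Each pair $(y,\Pi)$ defines an affine function

$$p\mapsto\mathbb E_\Pi\Big[\Gamma+\sum_ap_a\varphi_{ya}\Big]+8Q(\Pi),$$

and at every $p$ one of these is positive. By compactness, finitely many pairs $(y_j,\Pi_j)$ suffice. By the minimax theorem, a convex combination of them, with weights $\lambda_j$, is positive at every $p$. But at $p=\sum_k\lambda_k\delta_{y_k}$, inequality (2) bounds this combination by $\mathbb E_{\bar\Pi}\Gamma+8Q(\bar\Pi)\le0$, a contradiction.

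So $V(\Gamma)\le0$ throughout. Taking $\Pi=\delta_\Theta$ gives $\sum_{\text{rounds}}\sum_ap_a\varphi_{ya}(\Theta)\le8F(\Theta)$. If $y$ has slack $\delta$, then $Z=u_y(\theta_i)-u_a(\theta_i)\ge-\delta$. The regret of option $a$ is therefore $Z+\delta\le\varphi_{ya}+\eta_i+6\delta$. Summing over rounds finishes the proof. ∎

### 3.2 Encoding by Messages

Here $\omega_\sigma(\Theta)$ is the law of a random message, from which an estimate $c_i$ of each $\theta_i$ is decoded.

**Lemma 3.2.** *Suppose that every admissible difference $D=u_a-u_b$ satisfies*

$$\Pr\big(|D(c_i)-D(\theta_i)|>\sigma\big)\le\nu_i(\Theta,\sigma),$$

*with $\nu_i$ integrable in $\sigma$. Then the encoding has errors $\eta_i=9\int_0^\infty\nu_i\,d\sigma$. Moreover, for any reference laws $q_\sigma$, Lemma 3.1 applies with $F(\Theta)=\int_0^\infty\mathrm{KL}(\omega_\sigma(\Theta)\|q_\sigma)\,d\sigma$, provided this is finite.*

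**Proof.** Let $B^\sigma_{ab}$ be the sign of $D(c_i)$ if $|D(c_i)|>2\sigma$, and $0$ otherwise. When $|D(c_i)-Z|\le\sigma$,

$$\log(1+B^\sigma_{ab}/2)\ge\log\tfrac32\cdot\mathbf 1\{Z>3\sigma\}-\log2\cdot\mathbf 1\{Z<-\sigma\}.$$

In every case, this inequality fails by at most $\log3$. Now (1) follows from $\frac83\log\frac32\ge1$, $8\log2\le6$ and $8\log3\le9$. The integral converges absolutely because $\Pr(B^\sigma_{ab}\ne0)\le\nu_i$ for $\sigma\ge|Z|$. The last claim holds because $q=\omega_\sigma(\Pi)$ minimizes $\mathbb E_\Pi\mathrm{KL}(\omega_\sigma(\Theta)\|q)$. ∎

We call $\mathrm{KL}(\omega_\sigma(\Theta)\|q_\sigma)$ the *cost* of the message. We build $q_\sigma$ part by part, so the following costs add.

- An index in a known set of size $K$ costs $\log K$.
- An integer $k\ge0$ gets probability $1/((k+1)(k+2))$ and costs at most $2\log(k+2)$.
- A vector $v+\mathcal N(0,\tau^2I)$, with $\tau$ determined by earlier parts, costs $\|v\|^2/(2\tau^2)$ against $\mathcal N(0,\tau^2I)$.
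- A *flag* saying whether $\sigma\le r$ gets probability $s^2/(s^2+\sigma^2)$ of being true, where $s>0$ is known. Its integrated cost is at most

$$\int_0^r\log(1+\sigma^2/s^2)\,d\sigma+\int_0^\infty\log(1+s^2/\sigma^2)\,d\sigma\le r^2/s+\pi s.\tag{3}$$

### 3.3 Encoding by Coherent States

The Fock space over $\mathbb C^D$ consists of power series in $z\in\mathbb C^D$, with orthonormal basis $z^\kappa/\sqrt{\kappa!}$ for $\kappa\in\mathbb N^D$. The *coherent state* of $x\in\mathbb C^D$ is the unit vector

$$|x\rangle=\exp\Big(\sum_lx_lz_l-\|x\|^2/2\Big).$$

The squared moduli of its coefficients are the joint probabilities of independent Poisson variables with means $|x_l|^2$. Unitary maps and real translations of $x$ act by unitary operators, up to phase. An orthogonal decomposition of $\mathbb C^D$ factors $|x\rangle$ as a tensor product.

For linear menus, take $D=Nd$ and $\omega_\sigma(\Theta)=|\Theta/\sigma\rangle\langle\Theta/\sigma|$.

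**Lemma 3.3** (after Sakaue, 2026a). *This encoding has errors $\eta_i=0$.*

**Proof.** Let $\ell=\|x_a-x_b\|$. If $\ell=0$, take $B^\sigma_{ab}=0$. Otherwise, let $v$ be the matrix whose $i$-th row is $(x_a-x_b)/\ell$ and whose other rows vanish.

On the tensor factor in direction $v$, let $B_v$ swap the basis vectors of degrees 1 and 2 and annihilate the others. On the remaining factor, let it act as the identity. Then $B_{-v}=-B_v$, and $B_v$ has spectrum $\{0,\pm1\}$. Take $B^\sigma_{ab}=\ell B_v$. By concavity of the logarithm,

$$\log(1+\ell B_v/2)\succeq\ell\log(1+B_v/2)=\ell(\alpha B_v-\beta B_v^2),\qquad\alpha=\tfrac12\log3,\quad\beta=\tfrac12\log\tfrac43 .$$

With $w=\langle\Theta,v\rangle/\sigma=Z/(\ell\sigma)$, we have

$$\langle B_v\rangle=\sqrt2\,w^3e^{-w^2},\qquad\langle B_v^2\rangle=(w^2+w^4/2)e^{-w^2}.$$

Their integrals over $\sigma$ are $Z/(\sqrt2\ell)$ and $5\sqrt\pi|Z|/(8\ell)$. So the left side of (1) is at least $4\sqrt2\alpha Z-5\sqrt\pi\beta|Z|\ge Z_+-6Z_-$. ∎

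For a random vector $X$, let $S(X)$ be the von Neumann entropy of $\mathbb E|X\rangle\langle X|$. The states are pure, so $Q(\Pi)=\int_0^\infty S(\Theta/\sigma)\,d\sigma$ with $\Theta\sim\Pi$. Define

$$h_D(x)=D\log(1+x/D)+x\log(1+D/x),\qquad h_D(0)=0.$$

This is the largest entropy of a random vector in $\mathbb N^D$ whose coordinates have expected sum $x$. In particular, $\log\binom{D+k-1}k\le h_D(k)$. The function is nondecreasing, jointly concave and homogeneous of degree one in $(D,x)$. Hence

$$h_D(x)+h_{D'}(x')\le h_{D+D'}(x+x').$$

Direct integration, together with $h_D(x)\le x+x\log(1+D/x)$, gives

$$\int_0^\infty h_D(a^2/\sigma^2)\,d\sigma=2\pi a\sqrt D,\qquad\int_t^\infty h_D(u^{-2})\,du\le\frac{3+\log(1+Dt^2)}t.\tag{4}$$

We use standard properties of entropy (Wehrl, 1978). It is concave, subadditive, and at most the Shannon entropy of the diagonal in any orthonormal basis. The entropy of a countable mixture is at most the entropy of its weights plus the average entropy of its components. Consequently:

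- **(S1)** $S(X)\le H(Y)+\mathbb E\,S(X\mid Y)$ for discrete $Y$.
- **(S2)** $S(X_1+X_2)\le S(X_1)+S(X_2)$ if $X_1$ and $X_2$ lie in fixed orthogonal subspaces.
- **(S3)** $S(X)\le\sum_lh_1(\mathbb EX_l^2)$ in any orthonormal coordinates. Thus $S(X)\le h_D(\mathbb E\|X\|^2)$ if $X$ lies in a fixed $D$-dimensional subspace.

The next lemma handles low-rank matrices whose row and column spaces are both unknown. Its symmetrization step resembles universal quantum source coding (Jozsa et al., 1998).

**Lemma 3.4.** *Let $X$ be a finitely supported random real $N\times d$ matrix with singular values $s_1\ge s_2\ge\cdots$, and put $\lambda_l=\mathbb Es_l^2$. Then*

$$S(X)\le\sum_l\big(2h_N(\lambda_l)+h_d(\lambda_l)\big).$$

**Proof.** Let $U$ be an independent Haar-distributed $N\times N$ unitary matrix. By concavity and unitary invariance, $S(X)\le S(UX)$.

Write $X=\sum_ls_lp_lq_l^\top$. Given $X$, the matrix $UX$ has the same law as $\sum_le^{\mathrm i\phi_l}s_l(Up_l)q_l^\top$, where the phases $\phi_l$ are independent and uniform. Averaging over the phases turns the coherent state into a mixture of the unit vectors

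$$\psi_\kappa=\prod_l\big((Up_l)^\top z\,q_l\big)^{\kappa_l}\big/\sqrt{\kappa_l!},$$

where the $\kappa_l$ are independent Poisson variables with means $s_l^2$.

Fix $\kappa$. Then $\psi_\kappa$ is a homogeneous polynomial of degree $\kappa_l$ in each of the vectors $Up_l$ and $q_l$. As these vectors vary, it therefore stays in a fixed subspace of dimension at most

$$\prod_l\binom{N+\kappa_l-1}{\kappa_l}\binom{d+\kappa_l-1}{\kappa_l}.$$

The bound for mixtures gives

$$S(UX)\le H(\kappa)+\sum_l\mathbb E\big[h_N(\kappa_l)+h_d(\kappa_l)\big].$$

Since $\mathbb E\kappa_l=\lambda_l$, we have $H(\kappa)\le\sum_lh_1(\lambda_l)\le\sum_lh_N(\lambda_l)$. Jensen's inequality bounds the other terms. ∎

## 4 Regret analysis

### 4.1 Regret Bound for Lipschitz Utilities

Consider one user from a known population $P$, with Lipschitz menus and exact choices. Call a measurable $f:\mathcal M\to[0,\infty]$ *achievable* if some learner has $\mathbb E\,\mathrm{Reg}\le f(\theta)$ for every $\theta$ and every environment. The optimal regret is

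$$R_T(P)=\inf\{\mathbb E_Pf:\ f\text{ is achievable}\}.$$

Define the $K$-median cost, the area under its curve, and the standard deviation by

$$M_K=\inf_{1\le|\mathcal S|\le K}\mathbb E_P\,\rho(\theta,\mathcal S),\qquad\mathcal A_T=\sum_{n=0}^TM_{2^n},\qquad s=\inf_c\big(\mathbb E_P\,\rho(\theta,c)^2\big)^{1/2}.$$

**Theorem 4.1 (Every population).** *For every $P$ with $s<\infty$ and every $T\ge1$,*

$$\mathcal A_T/25\ \le\ R_T(P)\ \le\ C(\mathcal A_T+s).$$

*The lower bound uses only two-option menus. With inexact choices, the upper bound increases by at most $6\,\mathbb E\Delta$.*

**Proof.** *Upper bound.* If $s=0$, then $P$ is a point mass and the claim is trivial. Otherwise choose $c_0$ with $\mathbb E\rho(\theta,c_0)^2\le4s^2$, and let $\mathcal S_0=\{c_0\}$. For $1\le n\le T$, choose $\mathcal S_n$ of size at most $2^n$ with $\mathbb E\rho(\theta,\mathcal S_n)\le M_{2^n}+s/T$.

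The message at scale $\sigma$ starts with a flag for $\sigma\le\rho(\theta,c_0)$. If the flag is true, the message gives the least $n\le T$ with $\rho(\theta,\mathcal S_n)\le\sigma$ and the nearest point of $\mathcal S_n$. If there is no such $n$, it gives only $n=T+1$. The estimate is the point given, or $c_0$ if there is none.

After the flag, the message costs $O(n+1)$, and this cost integrates to $O(\sum_{n=0}^T\rho(\theta,\mathcal S_n))$. The estimate is within $\sigma$ of $\theta$ unless $\sigma<\min_n\rho(\theta,\mathcal S_n)$. Hence $T\eta\le9\sum_n\rho(\theta,\mathcal S_n)$. By (3) and Lemmas 3.1 and 3.2,

$$\mathrm{Reg}\le C\Big(\sum_{n=0}^T\rho(\theta,\mathcal S_n)+s+\rho(\theta,c_0)^2/s\Big)+6\Delta .$$

Take expectations under $P$.

*Lower bound.* Let $f$ be achievable with $\bar f=\mathbb E_Pf<\infty$. By adding an arbitrarily small constant, we may assume $\inf f>0$.

For two points $\theta,\theta'$, consider the menu with $u_1-u_2=(\rho(\cdot,\theta')-\rho(\cdot,\theta))/2$. Each recommendation costs one of the two points $\rho(\theta,\theta')/2$. Thus $\rho(\theta,\theta')\le2(f(\theta)+f(\theta'))$. Choosing $c_0$ with $f(c_0)\le2\inf f$ gives

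$$\rho(\theta,c_0)\le6f(\theta)\quad\text{for all }\theta.\tag{5}$$

In particular, $M_1\le6\bar f$.

Draw a list of $2^T$ independent candidates from the law $fP/\bar f$. Suppose $K$ candidates $\vartheta_1,\dots,\vartheta_K$ remain, and let $r_k$ be the distance from $\vartheta_k$ to the nearest other one. Assign the value $r_k/2$ to each $\vartheta_k$ in the first half of the list, and $-r_k/2$ to each in the second half. This function is well defined and 1-Lipschitz, so it has a 1-Lipschitz extension to $\mathcal M$. Use the extension as $u_1-u_2$.

A fair coin determines the user's choice, and the corresponding half of the list remains. After $T$ rounds one candidate $\vartheta^*$ remains. All choices are exact for it, so

$$\mathbb E\big[\mathrm{Reg}/f(\vartheta^*)\big]\le1 .$$

Consider the round with $K$ candidates. The coins are independent of the list, so these candidates are independent draws from $fP/\bar f$. Put $w_k=\min\{r_k/f(\vartheta_k),6\}$, and let $X$ and $X'$ be the sums of the $w_k$ over the two halves. Given the list, the past and the recommendation, $\vartheta^*$ is uniform among the candidates. The round therefore contributes at least $\mathbb E\min\{X,X'\}/(2K)$ to the expectation above.

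By exchangeability, $\mathbb E(X-X')^2=K(\mathbb Ew_1^2-\mathbb Ew_1w_2)\le36K$. Hence $\mathbb E\min\{X,X'\}\ge K\,\mathbb Ew_1/2-3\sqrt K$. By (5),

$$\bar f\,\mathbb Ew_1\ \ge\ \mathbb E\int\rho\big(\theta,\{c_0,\vartheta_2,\dots,\vartheta_K\}\big)\,dP(\theta)\ \ge\ M_K .$$

Summing over the rounds gives

$$1\ge\sum_{n=1}^T\Big(\frac{M_{2^n}}{4\bar f}-\frac32\,2^{-n/2}\Big).$$

Thus $\sum_{n=1}^TM_{2^n}\le19\bar f$, and $\mathcal A_T\le25\bar f$. ∎

Zhou et al. assume that $P$ is a law on $\mathbb R^d$ with finite kurtosis $\kappa=\mathbb E\|\theta-\mathbb E\theta\|^4/s^4$. Hölder's inequality then gives $s\le\sqrt\kappa\,\mathbb E\|\theta-\mathbb E\theta\|\le2\sqrt\kappa\,M_1$. So $R_T(P)$ equals the area $\mathcal A_T$ up to a factor $O(\sqrt\kappa)$.

### 4.2 Regret Bound for Linear Utilities

Now the population is unknown and the menus are linear. Let

$$L_1(\Theta)=\frac1N\sum_i\|\theta_i\|^2,\qquad L_K(\Theta)=\min_{|\mathcal S|\le K}\frac1N\sum_i\operatorname{dist}(\theta_i,\mathcal S)^2\quad(K\ge2).$$

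These are the $K$-means costs, except that the single center for $K=1$ is fixed at the origin.

A *curve* is a nonincreasing sequence $L=(L_K)_{K\ge1}$ with $L_K=0$ for $K\ge N$. Let $\mathcal C(L)$ be the set of all $\Theta$ with $L_K(\Theta)\le L_K$ for every $K$. Put $\varepsilon_0=\sqrt{L_1}$ and $\mathcal K(\varepsilon)=\min\{K:L_K\le\varepsilon^2\}$. Define

$$\mathcal R_m(L)=\int_0^{\varepsilon_0}\Big(N\Psi_m\big(\log_2\mathcal K(\varepsilon)\big)+\sqrt{Nm\,\mathcal K(\varepsilon)}\Big)d\varepsilon,\qquad\Psi_m(n)=\min\Big\{n,\sqrt{n\log(1+m/n)}\Big\}.$$

The first term is the cost of placing each user in the hierarchy. The second is the cost of discovering the hierarchy. Note that $\Psi_m$ is nondecreasing, $\Psi_m(n)/n$ is nonincreasing, and $\sqrt{\log2}\le\Psi_m(n)\le\sqrt m$ for $n,m\ge1$.

**Theorem 4.2 (Minimax regret).** *Let $N\ge2$, $T,d\ge1$ and $m=\min\{T,d\}$. Let $L$ be any curve. For linear menus:*

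*(a) A learner that knows $L$ has $\mathrm{Reg}\le C\,\mathcal R_m(L)+6\Delta$ for every $\Theta\in\mathcal C(L)$.*

*(b) For every learner, some $\Theta\in\mathcal C(L)$ and some fixed sequence of two-option menus and exact choices give $\mathbb E\,\mathrm{Reg}\gtrsim\mathcal R_m(L)$.*

*(c) A single learner, given no curve, satisfies for every $\Theta$ with $L_1(\Theta)\le1$*

$$\mathrm{Reg}\le C\,\mathcal R_m(L(\Theta))+C\sqrt N\log(2Nm)+6\Delta .$$

We first record an estimate that explains the form of $\Psi_m$.

**Lemma 4.3.** *Let $n\ge1$, $t=\Psi_m(n)/n$ and $1\le D\le m$. If $D\le2^n$ or $t<1$, then $\int_t^\infty h_D(u^{-2})\,du\lesssim\Psi_m(n)$.*

**Proof.** We use (4) in three cases.

- If $t=1$, the integral is at most $3+\log(1+2^n)\lesssim n=\Psi_m(n)$.
- If $t<1$ and $n\le m$, then $nt^2=\log(1+m/n)\ge\log2$ and $1+Dt^2\le(1+m/n)^2$. The integral is $O(nt^2/t)=O(\Psi_m(n))$.
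- If $n>m$, the integral is at most $2\pi\sqrt m\lesssim\Psi_m(n)$. ∎

**Proof of Theorem 4.2.** We may assume $L_1>0$.

***Step 1: a nested hierarchy.*** Put $\varepsilon_k=4^{-k}\varepsilon_0$, $K_k=\mathcal K(\varepsilon_k)$ and $n_k=\log_2K_k$. Then $K_k\ge2$ for $k\ge1$. Since $\mathcal K\ge K_{j+1}$ on $(\varepsilon_{j+2},\varepsilon_{j+1}]$,

$$\sum_{j\ge0}\varepsilon_j\Big(N\Psi_m(n_{j+1})+\sqrt{NmK_{j+1}}\Big)\lesssim\mathcal R_m(L).\tag{6}$$

Fix $\Theta\in\mathcal C(L)$, and let $\mathcal S_k$ be an optimal set of $K_k$ centers. We link the levels as in Plaxton (2006). The sequence $K_k$ is eventually constant, and from then on $\mathcal S_k$ contains every $\theta_i$. At those levels set $c_{ik}=\theta_i$. Going downward, let $c_{ik}$ be the point of $\mathcal S_k$ nearest to $c_{i,k+1}$, with a fixed rule for ties. Then

$$\|\theta_i-c_{ik}\|\le2\|\theta_i-c_{i,k+1}\|+\operatorname{dist}(\theta_i,\mathcal S_k).$$

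By downward induction, the root-mean-square of the left side is at most $2\varepsilon_k$.

For $k\ge1$, let $\mathcal P_k$ be the partition of users by the value of $c_{ik}$. These partitions are nested, and $\mathcal P_k$ has at most $K_k$ cells. Let $P_k$ be the orthogonal projection that averages rows within its cells, and let $P_0=0$. Then

$$\|(I-P_k)\Theta\|_F^2\le4N\varepsilon_k^2\qquad(k\ge0).\tag{7}$$

Finally, put $t_j=\Psi_m(n_{j+1})/n_{j+1}$. This is a nonincreasing sequence in $(0,1]$.

***Step 2: part (a) when $m=d$.*** Use coherent states, and let $\Theta\sim\Pi$ be finitely supported on $\mathcal C(L)$. Fix $\sigma$, and let $k$ be the least index with $\sigma\ge t_k\varepsilon_k$. Condition on $\mathcal P_1,\dots,\mathcal P_k$. By (S1), this costs at most $N\sum_{j<k}n_{j+1}$.

After conditioning, the terms of

$$\Theta=\sum_{j<k}(P_{j+1}-P_j)\Theta+E,\qquad E=(I-P_k)\Theta,$$

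lie in fixed orthogonal subspaces. Term $j$ lies in a subspace of dimension at most $dK_{j+1}$. By (7) and (S3), it contributes at most $h_{dK_{j+1}}(4N\varepsilon_j^2/\sigma^2)$ to the entropy.

For the residual $E$, group the indices of its singular values into $I_k=[1,K_{k+1}]$ and $I_j=(K_j,K_{j+1}]$ for $j>k$. All other singular values vanish. For $j>k$, the matrix $E-(I-P_j)\Theta$ has rank at most $K_j$. So by (7) and the Eckart–Young theorem, the squared singular values in each $I_j$, $j\ge k$, sum to at most $4N\varepsilon_j^2$.

The set $I_j$ contains at most $D_j=\min\{K_{j+1},d\}$ indices not exceeding $d$. Lemma 3.4 and superadditivity of $h$ give

$$S(E/\sigma)\le\sum_{j\ge k}\Big(2N\,h_{D_j}(4\varepsilon_j^2/\sigma^2)+h_{dK_{j+1}}(4N\varepsilon_j^2/\sigma^2)\Big).$$

The sequence $t_j\varepsilon_j$ decreases, so (S2) yields

$$S(\Theta/\sigma)\le\sum_{j\ge0}\Big(Nn_{j+1}\mathbf 1_{\{\sigma<t_j\varepsilon_j\}}+2N\,h_{D_j}(4\varepsilon_j^2/\sigma^2)\mathbf 1_{\{\sigma\ge t_j\varepsilon_j\}}+h_{dK_{j+1}}(4N\varepsilon_j^2/\sigma^2)\Big).$$

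Integrate over $\sigma$. The first term gives $N\varepsilon_j\Psi_d(n_{j+1})$. The second gives at most a constant times this, by Lemma 4.3 and $h_D(4x)\le4h_D(x)$. The third gives $4\pi\varepsilon_j\sqrt{NdK_{j+1}}$, by (4). Thus $Q(\Pi)\lesssim\mathcal R_d(L)$ by (6). Apply Lemmas 3.1 and 3.3 with a constant $F$.

***Step 3: part (a) when $m=T$.*** We use messages. Put $r_{ij}=\|\theta_i-(P_j\Theta)_i\|$. Treat cells at different levels as distinct, and number the cells of $\mathcal P_k$ within $\{1,\dots,K_k\}$.

For $G\in\mathcal P_{j+1}$, let $v_G$ be the common row of $(P_{j+1}-P_j)\Theta$ on $G$. Put

$$a_G=\Big(\frac1{|G|}\sum_{i\in G}r_{ij}^2\Big)^{1/2}\ge\|v_G\|,\qquad w_G=\frac{a_G}{\sqrt{T|G|}}.$$

Let $W_G$ be the sum of $w$ over $G$ and its ancestors, and let $W_i=\sum_{G\ni i}w_G$. By (7) and Cauchy–Schwarz,

$$\sum_ir_{ij}\le2N\varepsilon_j,\qquad\sum_{G\in\mathcal P_{j+1}}|G|a_G\le2N\varepsilon_j,\qquad\sum_{G\in\mathcal P_{j+1}}\sqrt{T|G|}\,a_G\le2\varepsilon_j\sqrt{NTK_{j+1}}.\tag{8}$$

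For each $\sigma$, the message has three kinds of parts. All noises are independent, centered, isotropic Gaussians.

1. **Paths.** Each user sends a flag for $\sigma\le\|\theta_i\|$, coded with $s=\varepsilon_0$. If the flag is true, the user sends $k_i=\min\{j:\sigma\ge t_jr_{ij}\}$, the numbers of its cells at levels $1,\dots,k_i$, and the integer $\xi_i=\lfloor r_{ik_i}^2/\sigma^2\rfloor$. If it is false, set $k_i=\xi_i=0$.
2. **Residuals.** If $\xi_i\ge1$, the user sends $\theta_i-(P_{k_i}\Theta)_i$ plus noise of variance $\sigma^2/(2\log(1+T/\xi_i))$ per coordinate.
3. **Cells.** Each cell $G$ named by some user sends an integer $\zeta_G$. This is $0$ if $\sigma<W_G$, and $\lceil\sqrt{\sigma W_G}/w_G\rceil$ otherwise. If $\zeta_G\ge1$, the cell also sends $v_G$ plus noise of variance $\sigma^2/\zeta_G$ per coordinate.

If a cell $G\in\mathcal P_{j+1}$ is named, then $\sigma<r_{ij}\le\sqrt{|G|}\,a_G$ for some $i\in G$. In particular, $w_G>0$.

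The estimate $c_i$ is the sum of the vectors sent by user $i$ and by the cells it names. We bound the probability of an error above $2\sigma$ and use this message at scale $2\sigma$, which only doubles the integrals. We use the tail bound $\Pr(|\mathcal N(0,\tau^2)|>\sigma)\le e^{-\sigma^2/(2\tau^2)}$.

*Paths.* By (3), the flags have total integrated cost $O(N\varepsilon_0)$. The same bound covers a constant charge for each true flag. User $i$ names a cell at level $j+1$ only if $\sigma<t_jr_{ij}$, and doing so costs $O(n_{j+1})$. So the paths have integrated cost

$$O\Big(N\varepsilon_0+\sum_{i,j}r_{ij}\Psi_T(n_{j+1})\Big).$$

*Residuals.* If $\xi_i=0$, the omitted residual has norm below $\sigma$. If $\xi_i\ge1$, the residual noise exceeds $\sigma$ in a given direction with probability at most $\xi_i/(\xi_i+T)$. The cost of $\xi_i$ and of the vector, plus $T$ times this probability, is at most

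$$2\log(\xi_i+2)+(\xi_i+1)\log(1+T/\xi_i)+\frac{T\xi_i}{\xi_i+T}\lesssim h_T(\xi_i).$$

If $k_i=j$ and $\xi_i\ge1$, then $t_jr_{ij}\le\sigma\le r_{ij}$. Hence

$$\int_0^\infty h_T(\xi_i)\,d\sigma\le\sum_jr_{ij}\int_{t_j}^1h_T(u^{-2})\,du\lesssim\sum_jr_{ij}\Psi_T(n_{j+1}).$$

Here the inner integral vanishes if $t_j=1$, and Lemma 4.3 applies otherwise.

*Cells.* For a named cell, $\zeta_G\le1+\sigma/w_G\le1+|G|\sqrt T$. The integrated cost of $\zeta_G$ is therefore at most

$$2\sqrt{|G|}\,a_G\log\big(3+|G|\sqrt T\big)\lesssim|G|a_G+\sqrt{T|G|}\,a_G .$$

For $\sigma\ge W_G$ we have $\zeta_G\le2\sqrt{\sigma W_G}/w_G$. So the integrated cost of the cell's vector is at most

$$\int_{W_G}^\infty\frac{a_G^2\sqrt{\sigma W_G}}{w_G\,\sigma^2}\,d\sigma=2\sqrt{T|G|}\,a_G .$$

If $\sigma\ge W_i$, every cell named by user $i$ sends its vector. The total variance of their noises is at most

$$\sigma^{3/2}\sum_{G\ni i,\ w_G>0}\frac{w_G}{\sqrt{W_G}}\le2\sigma^{3/2}\sqrt{W_i},$$

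because the $W_G$ are the partial sums of the $w_G$ along the user's path. This noise exceeds $\sigma$ in a given direction with probability at most $\exp(-\frac14\sqrt{\sigma/W_i})$. Counting every $\sigma<W_i$ as a failure, the cells contribute at most $33W_i$ to $\int\nu_i\,d\sigma$. Also, $T\sum_iW_i=\sum_G\sqrt{T|G|}\,a_G$.

Adding the three parts and using (8) and (6) gives $F+T\sum_i\eta_i\lesssim\mathcal R_T(L)$. Lemmas 3.1 and 3.2 complete the proof of (a).

***Step 4: part (b), the cost of placing users.*** It suffices to force each of the two terms of $\mathcal R_m(L)$ separately. In Steps 4 and 5 we draw the whole instance in advance, so some realization attains the expected regret. We use at most $m$ coordinates and $m$ rounds per user.

If $m<16$, let $\theta_i=\pm\varepsilon_0e_1$ with independent fair signs, and offer $\{\pm e_1/2\}$. The expected regret is $N\varepsilon_0/2$. This suffices because $\Psi_m\le4$.

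Now let $m\ge16$. A *tournament* on $2^b$ coordinates is a knockout competition decided by fair coins. A match between coordinates $p$ and $q$ is the menu $\{e_p/\sqrt2,e_q/\sqrt2\}$, and the user chooses its winner. The user's parameter equals $\gamma\ge0$ at the champion and zero at the other coordinates. All choices are exact, since a match without the champion is a tie. The champion plays $b$ matches, and each recommendation is independent of the current and future coins. The expected regret is therefore $\gamma b/(2\sqrt2)$.

Let $J$ be the largest integer with $2^J\le m/16$. For $0\le j\le J$, put

$$\alpha_j=\sqrt{L_{2^{2^{j+1}-1}-1}},\qquad\alpha_{J+1}=0,\qquad a_j=\alpha_j-\alpha_{j+1}.$$

Block $j$ consists of $g=\lfloor n/b\rfloor$ tournaments with $\gamma=a_j/\sqrt g$, where

$$n=2^j,\qquad b=\min\big\{n,\lfloor\tfrac12\log_2(m/n)\rfloor\big\}\ge1 .$$

All tournaments use disjoint coordinates, and users have independent coins. Block $j$ needs at most $g2^b\le\sqrt{2^jm}$ coordinates and rounds. These numbers sum to at most $m$.

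On block $j$, a user's parameter has norm $a_j$ and takes at most $2^{2^j}$ values. Suppose $2^{2^j-1}\le K<2^{2^{j+1}-1}$ with $j\le J$. Use as centers all possible values of the first $j$ blocks, padded with zeros. There are at most $K$ of them, and for $j=0$ the only center is the origin. Their cost is at most $\sum_{l\ge j}a_l^2\le\alpha_j^2\le L_K$. For larger $K$ the cost is zero. Hence $\Theta\in\mathcal C(L)$.

Since $gb\ge n/2$, block $j$ costs each user

$$\frac{a_jb\sqrt g}{2\sqrt2}\ \ge\ \frac{a_j\sqrt{nb}}4\ \gtrsim\ a_j\Psi_m(2^j).$$

For $\varepsilon\in[\alpha_{j+1},\alpha_j)$ we have $\Psi_m(\log_2\mathcal K(\varepsilon))\lesssim\Psi_m(2^j)$. For $j<J$ this follows from $\log_2\mathcal K(\varepsilon)\le2^{j+2}$. For $j=J$ it follows from $\Psi_m(2^J)\ge\sqrt{m/32}$. Summing over blocks and users gives the first term of $\mathcal R_m(L)$.

***Step 5: part (b), the cost of discovery.*** Put $\beta_j=\sqrt{L_{2^{j+1}-1}}$ and $b_j=\beta_j-\beta_{j+1}$. If $b_j>0$, then $2^{j+1}\le N$. For $2^j\le i<2^{j+1}$, give user $i$ the values $\pm b_j\sqrt{N/(2^jm)}$ in the first $m$ coordinates, with independent fair signs. All other entries are zero.

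For $2^j\le K<2^{j+1}$, use the origin and the parameters of users $i<2^j$ as centers. The cost is at most $\sum_{l\ge j}b_l^2\le\beta_j^2\le L_K$, so $\Theta\in\mathcal C(L)$.

Offer every user the menus $\{\pm e_l/2\}$ for $l\le m$. The expected regret is $\frac12\sqrt{Nm}\sum_j2^{j/2}b_j$. On $[\beta_{j+1},\beta_j)$ we have $\mathcal K\le2^{j+2}$. So the expected regret is at least a quarter of the second term of $\mathcal R_m(L)$.

***Step 6: part (c).*** Let $M=\lceil\log_2(Nm)\rceil$. Define a rounded curve $\bar L\ge L(\Theta)$ as follows. For $K<N$ with $2^j\le K<2^{j+1}$, round $\max\{L_{2^j}(\Theta),4^{-M}\}$ up to a power of 4.

By monotonicity, at most $2^{M+\lceil\log_2N\rceil}$ rounded curves occur. For $\varepsilon\ge2^{-M}$, the rounded curve satisfies $\bar{\mathcal K}(\varepsilon)\le2\mathcal K(\varepsilon/2)$. The integrand of $\mathcal R_m$ never exceeds $2N\sqrt m$. Hence $\mathcal R_m(\bar L)\lesssim\mathcal R_m(L(\Theta))+1$.

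For $\sigma\le\sqrt N$, condition on $\bar L$ in Step 2, or send $\bar L$ first in Step 3. This has integrated cost $O(\sqrt N\log(2Nm))$.

For $\sigma>\sqrt N$ in Step 3, send nothing and decode $c_i=0$. This is accurate because $\|\theta_i\|\le\sqrt N$. For $\sigma>\sqrt N$ in Step 2, (S3) gives $S(\Theta/\sigma)\le Nh_d(\sigma^{-2})$. By (4), this integrates to $O(\sqrt N\log(2Nd))$. Lemma 3.1 now gives (c). ∎

### 4.3 Comparison

The following case is the direct counterpart of the EWC bound.

**Corollary 4.4 ($K$ clusters).** *Let $2\le K\le N$ and $0\le\ell\le1$. Consider linear menus, exact choices, and all populations with $L_1(\Theta)\le1$ and $L_K(\Theta)\le\ell^2$. The minimax regret per user is*

$$\asymp\ \Psi_m(\log_2K)+\sqrt{mK/N}+\ell\sqrt m .$$

**Proof.** Here $\mathcal K(\varepsilon)=K$ for $\ell\le\varepsilon<1$, and $\mathcal K(\varepsilon)=N$ for $\varepsilon<\ell$. Apply Theorem 4.2, and note that $\Psi_m(\log_2K)+\sqrt{mK/N}\le2\sqrt m$. ∎

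EWC's per-user terms for the zero-one loss are $\sqrt{T\log K}$ and $T\,l_{\rm centroids}$. For utility regret, their optimal counterparts are $\Psi_m(\log_2K)$ and $\ell\sqrt m$. Neither grows once $T\ge d$. The cost of identifying a user's cluster is of order $\log K$ while $K\le m$. For $m\le K\le2^m$ it is of order $\sqrt{\log K\,\log(1+m/\log K)}$.

Treating users separately gives $O(\sqrt m)$ per user. For $K$ exact types in the unit ball, the covering integral of Dewasurendra (2026) gives $O(\log K+Kd/N)$ per user. Corollary 4.4 is never worse than either bound, up to constants. For example, when $K=2$ and $T=d=N^2$, both earlier bounds are of order $N$, while the true rate is $\sqrt N$.

Zhou et al. also specialize their bound to Gaussian mixtures. When the mixture is known, Hedge itself has horizon-free utility regret if every member of the population serves as an expert.

**Corollary 4.5 (Mixtures).** *Let $P$ be a known mixture of $K\ge2$ laws on $\mathbb R^d$, with weights $\pi_k$, means $\mu_k$ and covariances $\Sigma_k$. Put $\Sigma=\sum_k\pi_k\Sigma_k$ and $r^2=\sum_k\pi_k\|\mu_k-\mathbb E_P\theta\|^2$. Suppose a user drawn from $P$ chooses exactly, with a known rule for ties, from linear menus that depend only on the observed history.*

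*In each round, draw an expert from $P$ conditioned on the past choices and recommend its choice. This is Hedge with prior $P$ and an infinite learning rate. For every $T$,*

$$\mathbb E\,\mathrm{Reg}\lesssim r\,\Psi_d(\log_2K)+\operatorname{tr}\Sigma^{1/2}.$$

**Proof.** Use coherent states. In (2), let $\bar\Pi$ be the current posterior, $\lambda_j$ the probability of choice $j$, and $\Pi_j$ the posterior after that choice. The left side is then the expected regret of the round. Telescoping gives $\mathbb E\,\mathrm{Reg}\le8Q(P)$, provided $Q(P)<\infty$.

Let $t=\Psi_d(\log_2K)/\log_2K$. For $\sigma<tr$, condition on the component and translate its mean to zero. Then (S1), (S3) in an eigenbasis of $\Sigma$, and concavity give

$$S(\theta/\sigma)\le\log K+\operatorname{tr}h_1(\Sigma/\sigma^2).$$

The covariance of $P$ is $\Sigma+A$, where $A\succeq0$ has trace $r^2$ and rank at most $D=\min\{K,d\}$. For positive semidefinite $X,Y$ and concave $f\ge0$ with $f(0)=0$, Rotfel'd's (1969) inequality states that $\operatorname{tr}f(X+Y)\le\operatorname{tr}f(X)+\operatorname{tr}f(Y)$. For $\sigma\ge tr$, centering $P$ and applying (S3) therefore gives

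$$S(\theta/\sigma)\le h_D(r^2/\sigma^2)+\operatorname{tr}h_1(\Sigma/\sigma^2).$$

Integrating with (4) and Lemma 4.3 bounds $Q(P)$ as claimed. ∎

## 5 Conclusion

For utility regret, the clustering cost curve determines how much a population helps. With Lipschitz utilities this holds for each known population, up to an additive standard deviation. With linear utilities it holds in the minimax sense for each curve, including the cost of learning the clusters from choices alone.

Algorithm 1 optimizes over distributions on entire populations, and we do not know which of these rates are attainable in polynomial time. Our bounds also charge suboptimal choices through their total slack. The sharp dependence on the noise level in random-utility models remains open.
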